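# Minimal norm ReLU networks recover their teacher exactly from $k^{3/2}d$ samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on a network with one hidden ReLU layer acts as an $\ell_1$ penalty on its neurons. By analogy with compressed sensing, one may expect it to recover a small teacher network exactly, and to do so from about as many samples as the teacher has parameters. For Gaussian inputs in dimension $d$ and penalised biases, we prove the first expectation and refute the second. A teacher with $k$ neurons, bounded biases and separation $\Delta$ is the only minimal norm interpolator of $d\,\mathrm{poly}(k/\Delta)$ samples, up to logarithmic factors. For well-conditioned teachers, $k^{3/2}d$ samples are both necessary and sufficient, again up to logarithmic factors. This exceeds the number of parameters by a factor $\sqrt k$.

## 1 Introduction

A wide neural network can fit its training data in many ways, and vanishing weight decay selects a fit of smallest parameter norm. With one hidden ReLU layer, this amounts to $\ell_1$ minimisation over a continuum of neurons (Neyshabur et al., 2015; Bach, 2017). Elsewhere, such problems recover sparse signals without any error. For instance, the counterpart for quadratic activations is nuclear norm minimisation, which recovers $k$ neurons in dimension $d$ from $O(kd)$ Gaussian samples (Kueng et al., 2017). This raises two questions for the ReLU.

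**Question 1.** *If the labels come from a finite network, is this teacher the only minimal norm interpolator of finitely many random samples?*

**Question 2.** *Is a sample size of the order of its number of parameters enough?*

Minimal norm interpolators have finitely many neurons (de Dios and Bruna, 2020). For univariate data, with penalised biases and a free skip connection, they are unique and often sparsest (Boursier and Flammarion, 2023). Uniqueness can fail in higher dimension (Kim et al., 2025). Del Grande et al. (2026) give sufficient conditions for uniqueness, and prove stability to noise assuming that a dual certificate is non-degenerate.

Results for random data cover special teachers. Akiyama and Suzuki (2021) treat bias-free teachers with orthogonal neurons and positive output weights, using $\mathrm{poly}(k,d)$ samples. Wang et al. (2022) give deterministic recovery conditions, and verify them on random data for planted linear models and for one or two neurons. Zhou and Ge (2024) build certificates for separated teachers, but for the population loss. Off-the-grid compressed sensing gives sample sizes linear in the sparsity (Poon et al., 2023), but requires smooth features. To our knowledge, Question 1 was open for general teachers, and Question 2 was open even for orthogonal ones.

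**Contributions.** Section 2 describes the setting and Section 3 states our two results. Theorem 1 answers Question 1 positively, with no assumption of orthogonality or on the signs, and for any $k$ and $d$. Theorem 2 answers Question 2 negatively. Together, they locate the recovery threshold of well-conditioned teachers at $k^{3/2}d$.

Section 4 reduces recovery to the existence of a dual certificate and explains the extra factor $\sqrt k$: a sample close to a kink of the teacher can be refitted very cheaply. Section 5 builds a certificate that accounts for such samples. The main text gives the ideas, and the Appendix contains all proofs.

## 2 Teachers and minimal norm interpolators

Write $z=(x,1)$ for $x\in\mathbb R^d$, and $\sigma(t)=\max(t,0)$. A network is a finite sum $f(x)=\sum_p a_p\sigma(\vartheta_p\cdot z)$, where $\vartheta_p\in\mathbb R^{d+1}$ contains the weights and the bias of a neuron. The teacher is
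$$f^\star(x)=\sum_{j=1}^k a_j^\star\,\sigma(\theta_j\cdot z),\qquad \theta_j=(u_j,-\tau_j),\quad \|u_j\|=1,\quad |\tau_j|\le B,\quad a_j^\star\ne0 .$$
Its kink hyperplanes are assumed distinct, so that its separation
$$\Delta=\min\Big(1,\ \min_{j\ne l}\operatorname{dist}(\theta_j,\mathbb R\theta_l)\Big)$$
is positive. Let $\kappa$ be the condition number of $U=(u_1,\dots,u_k)$, with $\kappa=\infty$ if these vectors are linearly dependent.

Given independent inputs $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, we minimise over networks of any width:
$$\min\ \tfrac12\sum_p\big(a_p^2+\|\vartheta_p\|^2\big)\quad\text{such that } f(x_i)=f^\star(x_i)\text{ for all } i\in[n]. \tag{1}$$
The objective is at least $\sum_p|a_p|\|\vartheta_p\|$, with equality after rescaling each neuron. We say that *exact recovery* holds if every minimiser computes $f^\star$ on the whole of $\mathbb R^d$. All statements and proofs also apply when the student and the teacher have an unpenalised affine skip connection.

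The letters $c,C$ denote positive constants that depend only on $B$ and may change between occurrences.

## 3 Sample complexity of exact recovery

**Theorem 1.** *There is an absolute constant $K$ such that the following holds. Let $\delta\in(0,1)$ and $L=\log(ekd/\delta)$. If*
$$n\ge C\min\Big\{k^{3/2}d\,(\kappa L)^K,\ \ d\,(kL/\Delta)^K\Big\},$$
*then exact recovery holds with probability at least $1-\delta$. On the same event, every nonzero neuron of every minimiser is parallel to some $\theta_j$.*

The bound does not involve the output weights. Its second term covers $k>d$ as well as parallel hyperplanes. Since the teacher itself is a minimiser, the conclusion also holds for any fixed student width of at least $k$.

**Theorem 2.** *Assume $d\ge2$ and $k\ge C\kappa^6\log d$. If*
$$n\le \frac{c\,k^{3/2}d}{\kappa\log^{3/2}d},$$
*then with probability at least $1-1/d$, no minimiser of (1) computes $f^\star$. For any teacher, the same conclusion holds almost surely if $n<d$.*

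For bounded $\kappa$, the two theorems match up to powers of $\log d$, for every $k$. A teacher with $d$ orthogonal neurons thus has order $d^2$ parameters, but its recovery takes about $d^{5/2}$ samples. Theorem 2 concerns exact recovery only, and does not exclude a small prediction error with fewer samples.

**Remark 1.** If the biases are left out of the norm, exact recovery fails almost surely for every $n$. Indeed, for small enough $e>0$, replacing $\sigma(\theta_1\cdot z)$ by the average of $\sigma(\theta_1\cdot z\pm e)$ changes neither the fitted values nor the cost.

## 4 Dual certificates

As in sparse spikes deconvolution (Candès and Fernandez-Granda, 2014; Duval and Peyré, 2015), recovery is decided by a dual certificate. Let $t_j=\theta_j\cdot z$, $\bar\theta_j=\theta_j/\|\theta_j\|$ and $s_j=\operatorname{sign}(a_j^\star)$. For a signed measure $\lambda$ on $\mathbb R^d$, write $\langle\lambda,F\rangle=\int F\,d\lambda$ and
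$$\eta_\lambda(\theta)=\langle\lambda,\sigma(\theta\cdot z)\rangle,\qquad A_0\lambda=\langle\lambda,z\rangle,\qquad A_j\lambda=\langle\lambda,\mathbf 1_{t_j>0}\,z\rangle .$$
A vector $\lambda\in\mathbb R^n$ is identified with $\sum_i\lambda_i\delta_{x_i}$. A function $h$ is identified with the measure of density $h$ with respect to the Gaussian law. We set $A=(A_0,\dots,A_k)$, $|v|=\max_j\|v_j\|$ and $v^\star=(0,s_1\bar\theta_1,\dots,s_k\bar\theta_k)$.

**Lemma 1.**

1. *Assume that $A$ is onto when restricted to $\mathbb R^n$. Assume also that some $\lambda\in\mathbb R^n$ satisfies $A\lambda=v^\star$, and $|\eta_\lambda(\theta)|<\|\theta\|$ for all $\theta\notin\bigcup_j\mathbb R\theta_j$. Then the conclusions of Theorem 1 hold.*
2. *Almost surely, if a minimiser computes $f^\star$, then some $\lambda\in\mathbb R^n$ satisfies $|\eta_\lambda(\theta)|\le\|\theta\|$ for all $\theta$, and $A_j\lambda=v_j^\star$ for all $j\geq1$.*

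To study $\eta_\lambda$ near $\theta_j$, let $V_j=\{(w,b):w\perp u_j\}$. Any $\theta=(w,b)$ decomposes uniquely as $c_j\theta_j+\xi_j$, with $c_j=u_j\cdot w$ and $\xi_j\in V_j$. For $\xi\in V_j$, define
$$\psi_{j,\xi}=\sigma(t_j+\xi\cdot z)-\mathbf 1_{t_j>0}(t_j+\xi\cdot z).$$
Then
$$\eta_\lambda(\theta_j+\xi)=A_j\lambda\cdot(\theta_j+\xi)+\langle\lambda,\psi_{j,\xi}\rangle,\qquad 0\le\psi_{j,\xi}\le(|\xi\cdot z|-|t_j|)_+ . \tag{2}$$
The remainder in (2) competes with the curvature of the norm. With $\omega=\sqrt{1+B^2}$ and $c_0=1/(4\omega^3)$,
$$c_0\|\xi\|^2\ \le\ \|\theta_j+\xi\|-\bar\theta_j\cdot(\theta_j+\xi)\ \le\ \tfrac12\|\xi\|^2, \tag{3}$$
where the left inequality assumes $\|\xi\|\le1$. It relies on the penalisation of the biases, and is a quantitative form of the merging argument of Boursier and Flammarion (2023, Lemma 1).

These formulas explain Theorem 2. A tilt $\xi$ of norm about $|t_j(x_i)|/\sqrt d$ moves the $j$-th hyperplane across $x_i$ and across no other sample. Equations (2) and (3) then force $s_j\lambda_i\le4|t_j(x_i)|/d$. Each sample lies within roughly $1/k$ of a hyperplane, so $\|\lambda\|_1$ is at most about $n/(kd)$. Yet certifying $k$ neurons at once requires $\|\lambda\|_1$ of order $\sqrt k$.

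## 5 Construction of a certificate

Let $Q=\lceil C\kappa L\rceil$ or $Q=\lceil CkL/\Delta\rceil$, according to the bound of Theorem 1 being proved. Let $N_a(x)=\#\{j:|t_j|\le a\}$. In both cases,
$$\Delta\ge1/Q,\qquad \|U\|_{\rm op}\le Q,\qquad \mathbb P\big(N_{1/(kQ^2)}>Q\big)\le e^{-Q}. \tag{4}$$
We use the parameters
$$\rho=\frac1{2Q},\quad \ell=Q^{-10},\quad \varepsilon=Q^{-K_1},\quad \mu=\frac{\varepsilon}{\sqrt k},\quad \gamma=\frac{\varepsilon^2}{k},\quad M=\frac\mu\gamma=\frac{\sqrt k}{\varepsilon}.$$
The notation $X\lesssim Y$ means $X\le Q^{K_0}Y$, for an absolute exponent $K_0$ that does not depend on $K_1$. We first fix $K_1\ge20$ large enough, and then the constant in $Q$. Every bound $X\lesssim\varepsilon$ below then implies $X\le Q^{-2}$, and moreover $e^{-Q}\le(\varepsilon/kd)^{100}$.

The sets $\{|t_j|\le\gamma\}$ are called *slabs*. A vector $\theta$ is *far* if $\|\xi_j\|>\rho|c_j|$ for all $j$. Otherwise, it is a multiple of some $\theta_j+\xi$ with $\xi\in V_j$ and $\|\xi\|\le\rho$.

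Errors are measured by $\|\lambda\|_*=\sup_{F\in\mathcal F}|\langle\lambda,F\rangle|$, where $\mathcal F$ consists of the following functions, for all $j\in[k]$:

- $\theta\cdot z$, $\ \mathbf 1_{t_j>0}\,\theta\cdot z$ and $\sigma(\theta\cdot z)$, for $\|\theta\|\le1$;
- $\psi_{j,\xi}/(\|\xi\|^2+\mu\|\xi\|)$, for $\xi\in V_j$ with $\gamma/Q\le\|\xi\|\le\rho$.

In particular, $|A\lambda|\le\|\lambda\|_*$.

### 5.1 Population certificate

Let $G(t)=G_0(t/\ell)$, where $G_0:\mathbb R\to[0,1]$ is a fixed smooth even function, supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let $H$ be the Huber function, given by $H(0)=H'(0)=0$ and $H''=\gamma^{-1}\mathbf 1_{[-\gamma,\gamma]}$. Let $p_j$ be the density of $t_j$.

**Lemma 2.** *There is a linear map $v\mapsto h_v$ with $Ah_v=v$, $\|h_v\|_*\lesssim|v|$ and $\|h_v\|_{L^Q}\lesssim\sqrt k\,|v|$. Moreover, the function*
$$h^\star=h_{v^\star}-\mu\sum_{j=1}^k s_j\frac{(GH)''(t_j)}{p_j(t_j)}$$
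*satisfies $|Ah^\star-v^\star|\le\varepsilon$ and, for all $j$ and $\xi\in V_j$:*

- *(a) $|\eta_{h^\star}(\theta)|\le\|\theta\|/4$ if $\theta$ is far;*
- *(b) $s_j\eta_{h^\star}(\theta_j+\xi)\ge-1/4$ if $\|\xi\|\le\rho$;*
- *(c) $s_j\langle h^\star,\psi_{j,\xi}\rangle\le\frac{c_0}2\|\xi\|^2-\frac{\mu}{8Q}\|\xi\|$ if $\gamma/Q\le\|\xi\|\le\rho$.*

The Huber term gives the certificate a small corner at each teacher neuron. This matters because sampling errors scale as $\|\xi\|^{3/2}$, which exceeds the quadratic margin of (3) for small $\xi$.

### 5.2 From the population to the sample

Section 4 shows that a certificate is strongly constrained inside the slabs. Setting a function to zero there could cause a large error. We instead move its mass to nearby points outside the slabs. Let $W=\sqrt k+M\mathbf 1_{N_\gamma\ge2}$.

**Lemma 3.** *Assume $\mathbb P(|h|>\alpha W)\le2e^{-Q}$ and $\|h\|_{L^2}\le\alpha kM$. Then there is a function $Th$ that vanishes on all slabs, with $\|Th\|_\infty\le4\alpha M$ and $\|Th-h\|_*\lesssim\alpha\varepsilon$.*

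**Lemma 4.** *Let $h$ be a fixed bounded function, and let $\widehat{\mathbb P}$ be the empirical measure of $m=\lceil k^{3/2}d\,\varepsilon^{-5}\rceil$ samples. With probability at least $1-2e^{-Q}$,*
$$\|h\widehat{\mathbb P}-h\|_*\lesssim\varepsilon\|h\|_\infty/M .$$

These lemmas turn $h^\star$ into an approximate certificate supported on the sample. The golfing scheme of Gross (2011), which corrects the error in $A\lambda$ with fresh batches of samples, then yields an exact one.

**Proposition 1.** *If $n\ge(Q+1)m$, the following holds with probability at least $1-\delta$. The map $A$ is onto from $\mathbb R^n$, and some $\lambda\in\mathbb R^n$ satisfies $A\lambda=v^\star$, $|\eta_\lambda(\theta)|\le\|\theta\|/2$ for far $\theta$, and*
$$-\tfrac12\|\theta\|\le s_j\eta_\lambda(\theta)\le\|\theta\|-\tfrac{c_0}4\|\xi\|^2\qquad\text{for }\theta=\theta_j+\xi,\ \xi\in V_j,\ \|\xi\|\le\rho .$$

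The function $\eta_\lambda$ is positively homogeneous, and it is even since $A_0\lambda=0$. So $\lambda$ satisfies the first point of Lemma 1. As $(Q+1)m\le k^{3/2}d\,Q^{5K_1+2}$, this proves Theorem 1.

## 6 Conclusion

With penalised biases, norm minimisation identifies a teacher exactly from a number of Gaussian samples that is nearly linear in the dimension. For well-conditioned teachers, the threshold is $k^{3/2}d$ up to logarithms, and the excess over the parameter count comes from the kink of the activation.

These results concern global minimisers and noiseless labels, and we have not optimised the exponent $K$. The sharp dependence on $\Delta$ and the threshold for $k\gg d$ remain open.

## A Proofs of Section 4 and Theorem 2

Let $z_j^\perp=(x-(u_j\cdot x)u_j,1)$. We repeatedly use three facts:

- $z_j^\perp$ is independent of $t_j$;
- $\mathbb P(|t_j|\le a)\le a$;
- for $\xi\in V_j$ and any $e$, $\ \xi\cdot z=\xi\cdot z_j^\perp$ and $\mathbb E[(\xi\cdot z)(e\cdot z_j^\perp)]=\xi\cdot e$.

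### A.1 Proof of Equation (3)

Let $\theta=\theta_j+\xi$. The upper bound follows from $\sqrt{a^2+b}\le a+b/(2a)$ with $a=\|\theta_j\|\ge1$. For the lower bound,
$$\|\theta\|-\bar\theta_j\cdot\theta\ge\frac{\|\theta\|^2-(\bar\theta_j\cdot\theta)^2}{2\|\theta\|}=\frac{\|\xi\|^2-(\bar\theta_j\cdot\xi)^2}{2\|\theta\|}.$$
It remains to use $(\bar\theta_j\cdot\xi)^2\le\|\xi\|^2\tau_j^2/(1+\tau_j^2)$ and $\|\theta\|\le2\omega$. ∎

### A.2 Proof of Lemma 1

Let $R^\star=\sum_j|a_j^\star|\|\theta_j\|$ be the cost of the rescaled teacher.

1) Since $A_0\lambda=0$, the vector $\lambda$ annihilates affine functions and $\eta_\lambda$ is even. Also $\eta_\lambda(\theta_j)=s_j\|\theta_j\|$. Any interpolating network thus satisfies
$$R^\star=\langle\lambda,f^\star\rangle=\langle\lambda,f\rangle=\sum_pa_p\eta_\lambda(\vartheta_p)\le\sum_p|a_p|\|\vartheta_p\|.$$
So the teacher is a minimiser. For any minimiser equality holds, which forces its nonzero neurons to be parallel to teacher neurons. Hence $f-f^\star=v_0\cdot z+\sum_j\mathbf 1_{t_j>0}\,v_j\cdot z$ for some $v$. This function vanishes on the sample, so $v$ is orthogonal to $A\mathbb R^n$, and $v=0$.

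2) A network computing $f^\star$ must reproduce the jump of its gradient across each hyperplane. Its neurons parallel to $\theta_j$ therefore cost at least $|a_j^\star|\|\theta_j\|$. The value of (1) is thus $R^\star$.

The minimal cost of fitting a label vector is a seminorm on the space of label vectors that can be fitted. By the Hahn–Banach theorem, some linear form $\lambda$ is dominated by this seminorm and equals $R^\star$ at the teacher's labels. Testing it on single neurons gives $|\eta_\lambda(\theta)|\le\|\theta\|$. The equality $\sum_ja_j^\star\eta_\lambda(\theta_j)=R^\star$ then gives $s_j\eta_\lambda(\theta_j)=\|\theta_j\|$.

Almost surely no sample lies on a teacher hyperplane, so $\eta_\lambda$ has gradient $A_j\lambda$ at $\theta_j$. As $\|\theta\|-s_j\eta_\lambda(\theta)$ is minimal at $\theta_j$, we get $A_j\lambda=s_j\bar\theta_j$. ∎

### A.3 Proof of Theorem 2

We show that the vector $\lambda$ of the second point of Lemma 1 does not exist. The identity $A_1\lambda=v_1^\star$ requires $u_1\in\operatorname{span}(x_1,\dots,x_n)$, which has probability zero if $n<d$.

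In the main case, $k\le d$ since $\kappa<\infty$. So $n\le d^{5/2}$, and $d$ exceeds a large constant. Let $s$ be the most frequent sign among the $s_j$, and $J=\{j:s_j=s\}$.

*Step 1: every sample is close to a hyperplane of $J$.* Since $U^\top U\succeq\kappa^{-2}I$, we can write $(t_j)_j=t^0+g/(2\kappa)$ in law, with $g$ standard Gaussian and $t^0$ an independent Gaussian vector. The coordinates of $t^0$ have means in $[-B,B]$ and variances in $[3/4,1]$.

The sum $\sum_{j\in J}(1-\kappa|t_j^0|)_+$ has mean at least $ck/\kappa$, and is a $\kappa^2\sqrt k$-Lipschitz function of a standard Gaussian vector. Except with probability $e^{-ck/\kappa^6}$, at least $ck/\kappa$ indices $j\in J$ thus satisfy $|t_j^0|\le1/\kappa$. Given $t^0$, and for $\bar t\le1/\kappa$, each of them independently has $|t_j|\le\bar t$ with probability at least $c\kappa\bar t$. Therefore
$$\mathbb P\Big(\min_{j\in J}|t_j|>\bar t\Big)\le e^{-ck/\kappa^6}+e^{-ck\bar t}.$$
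Take $\bar t=C\log(d)/k$. By the assumption on $k$, with probability at least $1-d^{-2}$, every $i$ admits some $j\in J$ with $|t_j(x_i)|\le\bar t$.

*Step 2: crossing a single sample.* Let $I_j=\{r:|t_j(x_r)|\le d/(8n)\}$. By the Chernoff bound, $|I_j|\le d/4$ except with probability $e^{-cd}$. Let $q_{ij}$ be the projection of $x_i$ on the orthogonal complement of $u_j$ and of the $x_r$ with $r\in I_j\setminus\{i\}$.

Given $(t_j(x_r))_r$, the components of the samples orthogonal to $u_j$ are independent standard Gaussian vectors. By a union bound, with probability at least $1-d^{-2}$, all $i,j$ and $r\notin I_j\cup\{i\}$ satisfy
$$\|q_{ij}\|^2\ge d/2,\qquad |q_{ij}\cdot x_r|\le5\sqrt{\log d}\,\|q_{ij}\| .$$

Fix $i$, take $j$ from Step 1, and let $t=t_j(x_i)$ and $\xi=-2t\,(q_{ij},0)/\|q_{ij}\|^2$. Then $\psi_{j,\xi}(x_i)=|t|$ and $\|\xi\|^2\le8t^2/d$. For $r\in I_j\setminus\{i\}$, we have $\xi\cdot(x_r,1)=0$. For the remaining $r$, the bound on $n$ and $k\le d$ give
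$$|\xi\cdot(x_r,1)|\le15\,\bar t\sqrt{\log (d)/d}\le d/(8n).$$
So $\psi_{j,\xi}$ vanishes at all other samples. Equations (2) and (3) yield $s\lambda_i|t|\le\|\xi\|^2/2$, hence $s\lambda_i\le4\bar t/d$. Since $|\sum_i\lambda_i|=|\eta_\lambda((0,1))|\le1$, it follows that
$$\|\lambda\|_1\le8n\bar t/d+1. \tag{5}$$

*Step 3: the certificate must be large.* The function $F=\sum_js_j\sigma(t_j)$ is $\kappa\sqrt k$-Lipschitz. With probability at least $1-d^{-2}$, we thus have $\max_i|F(x_i)-\mathbb EF|\le4\kappa\sqrt{k\log d}$. Moreover,
$$\mathbb E\sigma(t_j)\le\tfrac12(\|\theta_j\|+|\tau_j|)\le\|\theta_j\|-\tfrac1{4\omega}.$$
Using $\langle\lambda,F\rangle=\sum_j\|\theta_j\|$ and $|\sum_i\lambda_i|\le1$, we obtain
$$\frac{k}{4\omega}\le\langle\lambda,F-\mathbb EF\rangle\le4\kappa\sqrt{k\log d}\,\|\lambda\|_1 .$$
Together with (5) and the assumption on $k$, this gives $n\ge c'k^{3/2}d/(\kappa\log^{3/2}d)$ for a constant $c'>0$. This is a contradiction if the constant $c$ of the theorem is smaller than $c'$. ∎

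## B Proofs of Section 5

### B.1 Proof of Equation (4)

If $Q\ge k/\Delta$, the claim follows from $\|U\|_{\rm op}\le\sqrt k$ and $N_a\le k$.

If $Q\ge\kappa$, the singular values of $U$ lie in $[1/Q,Q]$, which gives the first two bounds. Any $Q$ of the variables $t_j$ then have a joint density of at most $(Q/\sqrt{2\pi})^Q$. Hence $\mathbb P(N_a\ge Q)\le(kaQ)^Q$, which gives the third bound. ∎

### B.2 Proof of Lemma 2

A *ridge term at $l$* is a function
$$h=\frac{\Phi''(t_l)}{p_l(t_l)}\;e\cdot z_l^\perp,$$
where $\Phi$ has a Lipschitz derivative and is supported in $[-\ell,\ell]$. Its *size* is $\|\Phi\|_\infty\|e\|$. The choice $e=(0,1)$ makes the last factor equal to $1$. Integrating by parts in $t_l$ gives $A_0h=0$ and
$$\eta_h(c_l\theta_l+\xi_l)=|c_l|\;\mathbb E\big[\Phi(-\xi_l\cdot z/c_l)\;e\cdot z_l^\perp\big], \tag{6}$$
with value $0$ if $c_l=0$. We first show that such terms barely affect other directions.

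**Lemma 5.** *Let $h$ be a sum of ridge terms of size at most $1$, one at each $l$ in a set $J$. Assume $\|\theta\|\le2\omega$, and $\|\xi_l\|\ge\rho/(2\omega)$ for all $l\in J$. Then $\eta_h$ is smooth near $\theta$, and its value, gradient and Hessian at $\theta$ have norm at most $CQ^{-2}$.*

*Proof.* Let $\varphi(a,r)=(2\pi r)^{-1/2}e^{-a^2/(2r)}$, extended by $0$ for $r\le0$. This function is smooth away from the origin. By scaling, for $r\ge0$ and $i+i'\le3$,
$$|\partial_a^i\partial_r^{i'}\varphi|\le C(a^2+r)^{-(1+i+2i')/2}.$$
Write $\xi_l=(w',\beta)$ and $e=(e',e_0)$. Conditioning on $\xi_l\cdot z$ shows that (6) equals $c_l^2\Psi_l(\theta)$, where
$$\Psi_l(\theta)=\int\Phi(t)\,\big[e_0\varphi+(e'\cdot w')\,\partial_a\varphi\big](c_lt+\beta,\|w'\|^2)\,dt .$$
If $w'=0$, both expressions vanish. For $|t|\le\ell$, we have $(c_lt+\beta)^2+\|w'\|^2\ge cQ^{-2}$. So $\Psi_l$ and its first two derivatives are bounded by $C\ell Q^6$.

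Along a unit direction $(\dot w,\dot b)$, the derivatives of $c_l^2\Psi_l$ of order at most two are then bounded by $C\ell Q^6\big(c_l^2+(u_l\cdot\dot w)^2\big)$. Summing over $l$ gives $C\ell Q^6\|U\|_{\rm op}^2\le CQ^{-2}$. ∎

Lemma 5 applies in two situations.

- At a far unit vector, with $J=[k]$. Indeed, $1\le\omega|c_l|+\|\xi_l\|\le2\omega\|\xi_l\|/\rho$.
- At $\theta_j+\xi$ with $\|\xi\|\le\rho$, with $J=[k]\setminus\{j\}$. Indeed, $\|\xi_l\|\ge\Delta-\rho\ge\rho$.

In the second situation, $A_jh=\nabla\eta_h(\theta_j)$ and $\langle h,\psi_{j,\xi}\rangle$ is a Taylor remainder, so
$$\|A_jh\|\le CQ^{-2},\qquad|\langle h,\psi_{j,\xi}\rangle|\le CQ^{-2}\|\xi\|^2. \tag{7}$$

*Definition of $h_v$.* For $e\in\mathbb R^{d+1}$, let
$$h_{j,e}=\frac{(e\cdot\theta_j)\,G''(t_j)-(e\cdot z_j^\perp)\,(tG)''(t_j)}{p_j(t_j)} .$$
This is a sum of two ridge terms of size at most $C\|e\|$. The identity $\int_0^\infty\Phi''(t)(at+b)\,dt=a\Phi(0)-b\Phi'(0)$ gives $A_jh_{j,e}=e$. Writing $\zeta=\xi\cdot z$, Equations (6) and (2) give
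$$\eta_{h_{j,e}}(\theta_j+\xi)=\mathbb E\big[G(\zeta)(e\cdot\theta_j+\zeta\,e\cdot z_j^\perp)\big], \tag{8}$$
$$\langle h_{j,e},\psi_{j,\xi}\rangle=-\mathbb E\big[(1-G(\zeta))(e\cdot\theta_j+\zeta\,e\cdot z_j^\perp)\big]. \tag{9}$$

We set $h_v=v_0\cdot z+\sum_jh_{j,e_j}$, where the $e_j$ solve
$$e_j+\sum_{l\ne j}A_jh_{l,e_l}=v_j-A_j(v_0\cdot z),\qquad j\in[k].$$
By (7), this linear system is within $CQ^{-2}$ of the identity for the norm $|\cdot|$. It thus has a unique solution, and $\max_j\|e_j\|\le4|v|$. Since $\mathbb E[zz^\top]=I$, we get $Ah_v=v$.

*Bound on $\|h_v\|_*$.* The functions $\theta\cdot z$ and $\mathbf 1_{t_j>0}\theta\cdot z$ are handled by $Ah_v=v$. The functions $\sigma(\theta\cdot z)$ are handled by Lemma 5 and (8).

For $\psi_{j,\xi}$, the terms $l\ne j$ are bounded by (7). The term $j$ is $\lesssim|v|\|\xi\|^2$ by (9), as $1-G(\zeta)\le4\zeta^2/\ell^2$. Finally, integrating the bound of (2) first over $t_j$ gives $\mathbb E[|v_0\cdot z|\psi_{j,\xi}]\le C\|v_0\|\|\xi\|^2$.

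*Bound on $\|h_v\|_{L^Q}$.* Pisier's inequality (Pisier, 1986, Theorem 2.2) states that a smooth vector-valued function $F$ of a standard Gaussian vector satisfies
$$\|F-\mathbb EF\|_{L^Q}\le\tfrac\pi2\|DF(x)g\|_{L^Q},$$
where $g$ is an independent copy of $x$. The right side is at most $C\sqrt Q\,\big\|\|DF\|_{\rm HS}\big\|_{L^Q}$.

Apart from $v_0\cdot z$, the function $h_v$ is a sum of two functions of the form $F=\sum_j\phi_j(t_j)\,\tilde e_j\cdot z_j^\perp$. Here $\tilde e_j\in V_j$, $\|\tilde e_j\|\lesssim|v|$, $\|\phi_j'\|_\infty\lesssim1$ and $\mathbb E\phi_j(t_j)=0$. So $F$ is centred. Denoting by $\tilde e_j'$ the first $d$ coordinates of $\tilde e_j$,
$$\nabla F=\sum_j\phi_j'(t_j)(\tilde e_j\cdot z_j^\perp)u_j+Y,\qquad Y=\sum_j\phi_j(t_j)\tilde e_j' .$$
As $\|U\|_{\rm op}\le Q$, the first sum has $L^Q$ norm $\lesssim\sqrt k|v|$, and $\|DY\|_{\rm HS}\lesssim\sqrt k|v|$. Applying Pisier's inequality to the centred function $Y$, and then to $F$, proves the bound.

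*Properties of $h^\star$.* Each Huber term is a ridge term of size at most $\mu$. The $j$-th one is annihilated by $A_j$, since $(GH)(0)=(GH)'(0)=0$. So (7) gives $|Ah^\star-v^\star|\le\varepsilon$. Lemma 5 gives (a).

For $v=v^\star$, we have $\|e_j-v_j^\star\|\le CQ^{-2}$, hence $s_je_j\cdot\theta_j\ge1/2$. By (8), (6) and Lemma 5,
$$s_j\eta_{h^\star}(\theta_j+\xi)\ge-C(\ell+\mu+Q^{-2}),$$
which is (b).

For (c), Equation (9) gives
$$s_j\langle h_{j,e_j},\psi_{j,\xi}\rangle\le\mathbb E\big(|\zeta\,e_j\cdot z_j^\perp|-\tfrac12\big)_+\le4\,\mathbb E|\zeta\,e_j\cdot z_j^\perp|^3\le C\|\xi\|^3 .$$
The $j$-th Huber term contributes $-\mu\,\mathbb E(GH)(\zeta)$. We have $\mathbb E|\zeta|\ge\|\xi\|/2\ge\gamma/(2Q)$ and $(1-G(\zeta))H(\zeta)\le2\zeta^2/\ell$. Jensen's inequality thus yields
$$\mathbb E(GH)(\zeta)\ge H(\|\xi\|/2)-\frac{2\|\xi\|^2}{\ell}\ge\frac{\|\xi\|}{8Q}-\frac{2\|\xi\|^2}{\ell}.$$
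All other terms are bounded by (7). The total coefficient of $\|\xi\|^2$ is at most $C(\rho+Q^{-2}+\mu/\ell)\le c_0/2$, which proves (c). ∎

### B.3 Proof of Lemma 3

*Bounds on $W$.* We first show that for all $j$ and $a>0$,
$$\mathbb EW\le2\sqrt k,\qquad\mathbb E[W\mathbf 1_{|t_j|\le a}]\lesssim\sqrt k\,a. \tag{10}$$
Any Gaussian variable $Z$, centred or not, satisfies $\mathbb P(|Z|\le\gamma)\le C\gamma/\|Z\|_{L^2}$. Let $l\ne j$ and condition on a value of $t_j$ with $|t_j|\le\rho$. Then $t_l$ is Gaussian with $L^2$ norm at least $\Delta-\rho\ge\rho$. Hence, for $a\le\rho$,
$$\mathbb P(|t_j|\le a,\ |t_l|\le\gamma)\le CQa\gamma .$$
For $a>\rho$, this also holds because $\mathbb P(|t_l|\le\gamma)\le\gamma$. Equation (10) now follows from $\mathbf 1_{N_\gamma\ge2}\le\sum_{l\ne j}\mathbf 1_{|t_l|\le\gamma}$ and $Mk\gamma=\varepsilon\sqrt k$.

*Definition of $Th$.* Let $\nu=4Q\gamma$ and $x'=\sqrt{1-\nu^2}\,x+\nu g$, with $g$ an independent copy of $x$. Then $x'$ is standard Gaussian. Let $\chi$ be the indicator of the complement of the slabs, and set
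$$\pi(x)=\mathbb E[\chi(x')\mid x],\qquad\Omega=\{|h|\le\alpha W,\ N_{1/(kQ^2)}\le Q\}.$$
By (4), $\mathbb P(\Omega^c)\le3e^{-Q}$.

Given $x$, the point $x'$ falls in the $j$-th slab with probability at most $\gamma/\nu$. If $|t_j|>1/(kQ^2)$, this probability is at most $e^{-Q}$, because $1/(kQ^2)\ge Q^2\nu$. On $\Omega$, we thus have $\pi\ge1-\frac14-ke^{-Q}\ge\frac12$. Define
$$Th(x')=\chi(x')\;\mathbb E\Big[\frac{h(x)\mathbf 1_\Omega(x)}{\pi(x)}\,\Big|\,x'\Big].$$
This function vanishes on the slabs and is bounded by $2\alpha\|W\|_\infty\le4\alpha M$.

*Error.* On $\Omega$, we have $\mathbb E[\chi(x')/\pi(x)\mid x]=1$. So every $F\in\mathcal F$ satisfies
$$|\langle Th-h,F\rangle|\le2\alpha\,\mathbb E\big[W(x)|F(x')-F(x)|\big]+\mathbb E\big[|hF|\mathbf 1_{\Omega^c}\big].$$
Since $\|F\|_{L^4}\le C/\mu$, Hölder's inequality shows that events of probability $Ce^{-Q}$ contribute at most $\alpha\varepsilon$ to the right side. We may thus drop the last term. We may also assume that the linear forms defining $F$ change by at most $Q\nu$ between $x$ and $x'$, and that $|\theta\cdot z|\le Q$ or $|\xi\cdot z|\le Q\|\xi\|$ at both points.

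For the first three types of $F$,
$$|F(x')-F(x)|\le Q\nu+Q\mathbf 1_{|t_j|\le Q\nu}.$$
By (10), the error is $\lesssim\alpha\sqrt k\,\nu\lesssim\alpha\varepsilon\mu$.

For $\psi_{j,\xi}$, distinguishing whether $t_j$ changes sign gives
$$|\psi_{j,\xi}(x')-\psi_{j,\xi}(x)|\le2Q\nu\,\mathbf 1_{|t_j|\le Q(\|\xi\|+\nu)}+Q\|\xi\|\,\mathbf 1_{|t_j|\le Q\nu}.$$
As $\nu\lesssim\|\xi\|$, the error is $\lesssim\alpha\sqrt k\,\nu\|\xi\|\lesssim\alpha\varepsilon\mu\|\xi\|$. Dividing by $\|\xi\|^2+\mu\|\xi\|$ concludes the proof. ∎

### B.4 Proof of Lemma 4

By (2), for integers $q\ge2$,
$$\mathbb E\psi_{j,\xi}^q\le\mathbb E|\xi\cdot z|^{q+1}\le q!\,(C\|\xi\|)^{q+1}.$$
Also $(\|\xi\|^2+\mu\|\xi\|)^q\ge\mu^{q-1}\|\xi\|^{q+1}$. So every $F\in\mathcal F$ satisfies $\mathbb E|F|^q\le q!\,(C/\mu)^{q-1}$. For a fixed $F$, Bernstein's inequality gives, with probability at least $1-2e^{-u}$,
$$|\langle h\widehat{\mathbb P}-h,F\rangle|\le C\|h\|_\infty\Big(\sqrt{\frac{u}{m\mu}}+\frac{u}{m\mu}\Big).$$

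The class $\mathcal F$ consists of $2k+2$ families, each indexed by a subset of the unit ball of $\mathbb R^{d+1}$. We take a union bound over $e^{-Q}$-nets of these sets, with $u=CdQ$. Since $d/(m\mu)\le(\varepsilon/M)^2$, the claim holds on the nets.

Within each family, $F(x)$ is $3\|z\|(Q/\gamma)^3$-Lipschitz in its index. With probability at least $1-e^{-Q}$, all samples satisfy $\|z\|\le dQ$. The discretisation error is then smaller than $\varepsilon\|h\|_\infty/M$. ∎

### B.5 Proof of Proposition 1

We may assume $n=(Q+1)m\le e^Q$, by giving weight zero to any further sample. Split the data into batches of size $m$, with empirical measures $\widehat{\mathbb P}_0,\dots,\widehat{\mathbb P}_Q$.

*Step 1: approximate certificate.* The function $(GH)''$ differs from $\gamma^{-1}\mathbf 1_{[-\gamma,\gamma]}$ by at most $C/\ell$. Let
$$S=-M\,\mathbf 1_{N_\gamma=1}\sum_js_j\frac{\mathbf 1_{|t_j|\le\gamma}}{p_j(t_j)} .$$
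Then $\|S\|_\infty\le CM$ and
$$|h^\star-S|\le|h_{v^\star}|+Ck\mu/\ell+CMN_\gamma\mathbf 1_{N_\gamma\ge2}.$$
By Lemma 2, Markov's inequality and (4), Lemma 3 applies to $h^\star-S$ with $\alpha\lesssim1$. Define
$$\lambda^0=\big(S+T(h^\star-S)\big)\widehat{\mathbb P}_0 .$$
Lemmas 3 and 4 give $\|\lambda^0-h^\star\|_*\lesssim\varepsilon$. Moreover, $\|\lambda^0\|_\infty\lesssim M/m$, and $s_j\lambda_i^0\le0$ whenever $x_i$ is in the $j$-th slab.

*Step 2: golfing.* Fix any $v$ that is independent of the batches $1,\dots,Q$. Starting from $v^0=v$, define for $r=1,\dots,Q$
$$\lambda^r=(Th_{v^{r-1}})\,\widehat{\mathbb P}_r,\qquad v^r=v^{r-1}-A\lambda^r .$$
Conditionally on the previous batches, Lemmas 2 to 4 give $\|\lambda^r-h_{v^{r-1}}\|_*\lesssim\varepsilon|v^{r-1}|$, hence $|v^r|\le|v^{r-1}|/e$. With probability at least $1-2Qe^{-Q}$, the vector $\lambda[v]=\sum_{r\ge1}\lambda^r$ thus satisfies
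$$|A\lambda[v]-v|\le e^{-Q}|v|,\qquad\|\lambda[v]\|_*\lesssim|v|,\qquad\|\lambda[v]\|_\infty\lesssim M|v|/m .$$
It also vanishes on all slabs.

We apply this to the $D=(k+1)(d+1)$ coordinate vectors $b_1,\dots,b_D$, and to $v=v^\star-A\lambda^0$, for which $|v|\lesssim\varepsilon$. The matrix with columns $A\lambda[b_p]$ is within $De^{-Q}\le1/2$ of the identity in $\ell_1$ operator norm. So $A$ is onto, and
$$v-A\lambda[v]=\sum_p\alpha_pA\lambda[b_p]\qquad\text{with}\quad\sum_p|\alpha_p|\le2De^{-Q}|v|\le|v| .$$
The vector $\lambda=\lambda^0+\lambda[v]+\sum_p\alpha_p\lambda[b_p]$ then satisfies
$$A\lambda=v^\star,\qquad\|\lambda-h^\star\|_*\le Q^{-2},\qquad\|\lambda\|_\infty\lesssim M/m,\qquad s_j\lambda_i\le0\ \text{ if }|t_j(x_i)|\le\gamma . \tag{11}$$

*Step 3: all but the smallest tilts.* The bound for far $\theta$ and the lower bound of the proposition follow from (11) and points (a) and (b) of Lemma 2. By (2) and (3), it remains to show that for $\|\xi\|\le\rho$,
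$$s_j\langle\lambda,\psi_{j,\xi}\rangle\le\tfrac34c_0\|\xi\|^2. \tag{12}$$
For $\|\xi\|\ge\gamma/Q$, this follows from (11) and point (c), because $Q^{-2}\le\min\big(c_0/4,\,1/(8Q)\big)$.

*Step 4: the smallest tilts.* An $r\times d$ standard Gaussian matrix has operator norm at most $\sqrt d+\sqrt r+\sqrt{6Qr}$, except with probability $e^{-3Qr}$. There are at most $e^{Qr}$ subsets of $r$ samples. Writing $\zeta_i=\xi\cdot(x_i,1)$, with probability at least $1-e^{-Q}$ we thus have
$$\sum_{i\in I}\zeta_i^2\le C(d+Q|I|)\|\xi\|^2\qquad\text{for all }\xi\text{ and all }I\subset[n].$$
Take $I=\{i:|\zeta_i|>Q\|\xi\|\}$. The term $CQ|I|\|\xi\|^2$ is then at most half of the left side, so $\sum_{i\in I}\zeta_i^2\le Cd\|\xi\|^2$.

Now let $\|\xi\|\le\gamma/Q$. By (11), the samples in the $j$-th slab contribute nonpositively to (12). Any other sample with $\psi_{j,\xi}(x_i)\ne0$ has $|\zeta_i|>\gamma$. It therefore belongs to $I$ and satisfies $\psi_{j,\xi}(x_i)\le\zeta_i^2/\gamma$. Consequently,
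$$s_j\langle\lambda,\psi_{j,\xi}\rangle\lesssim\frac{Md}{m\gamma}\|\xi\|^2\le\varepsilon^2\|\xi\|^2,$$
which proves (12). The total probability of failure is at most $CDQe^{-Q}\le\delta$. ∎
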